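\documentclass[11pt,reqno]{article}
\usepackage[a4paper,width=16cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\IX}{\mathbb{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\CRP}{\mathrm{CRP}}
\newcommand{\PD}{\mathrm{PD}}
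\newcommand{\LHM}{\mathrm{LHM}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf\large NETWORK MODELS THAT ARE BOTH EDGE EXCHANGEABLE AND GRAPHEX, VIA LORENTZIAN KERNELS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge exchangeable models and graphex models are the two main Bayesian nonparametric frameworks for sparse networks. James, Lee and Ross showed that, once their sizes are randomized, the Hollywood model from the first class coincides with the generalized gamma model from the second. We determine which community structures are compatible with such a coincidence. If a random multigraph belongs to both classes and its number of edges has finite moments of all orders, then its mean kernel has at most one positive eigenvalue, so that no division of the vertex types into communities has positive modularity. Nothing else is assumed about the graphex or its prior. Conversely, every continuous affinity kernel with one positive eigenvalue occurs in a model from both classes, with the same law for the number of edges as in the Hollywood case. The construction replaces vertex weights by vectors in the Lorentz cone, and gives families that are nested under coagulation of vertices. The proof of necessity rests on a large deviation inequality for exchangeable arrays, applied to a random coagulation of the network.
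\end{abstract}

\tableofcontents

\section{Introduction}

A record of the messages sent within a population is a multigraph, and there are two ways to regard it as a sample from something larger. One may suppose that \emph{messages} were sampled, which leads to the edge exchangeable models of \citet{CD18} and \citet{CCB16}. Or one may suppose that \emph{individuals} were sampled and all messages among them recorded, which leads to the graphex models of \citet{CF17}, \citet{VR15} and \citet{BCCH18}. Both classes contain sparse networks with power law degrees. Each has its own representation theorem and its own inferential tools, and they are usually treated as alternatives.

While building models for networks observed at several levels of granularity, \citet{JLR24} showed that the two classes meet. The edge exchangeable Hollywood model, stopped at a suitable independent number of edges, has exactly the law of the generalized gamma graphex model observed at a suitable random time. We call a network that lies in both classes \emph{doubly exchangeable}. Such a model is coherent under either sampling scheme, and can be simulated or fitted with the methods of either theory. Their example has no community structure, since two vertices interact at a rate that is the product of their weights. The question is what other structure a doubly exchangeable network can have.

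For a concrete case, split the population into two departments, and let individuals with weights $w,w'$ in departments $x,y$ exchange messages at rate $ww'A(x,y)$. Each class separately allows every matrix $A$. We will see that, if the number of edges is to have finite moments, a doubly exchangeable version exists if and only if
\[
A(1,1)A(2,2)\le A(1,2)^2 .
\]
So the departments may prefer each other to any degree, but the slightest preference for themselves is excluded, whatever prior is put on the weights.

We do three things here: 1) prove that the mean kernel of every doubly exchangeable network with finite moments is \emph{Lorentzian}, meaning that it has at most one positive eigenvalue (Theorem~\ref{thm:main}); 2) construct a Hollywood model on the Lorentz cone (Theorem~\ref{thm:lhm}) and use it to show that this condition is also sufficient (Theorem~\ref{thm:iff}); and 3) show that the new models are nested under coagulation, which gives hierarchically granular networks with disassortative structure that are doubly exchangeable at every level (Proposition~\ref{prop:nest}). As a consequence of 1), the identity of James, Lee and Ross is the only one of its kind among inner product kernels (Corollary~\ref{cor:unique}).

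The introduction continues with related work and the definitions of the two classes. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related work}

The two classes have been compared since they were introduced. \citet[Example~4.1]{CCB16} give an edge exchangeable model that is not a graphex model, and \citet[Section~5.1]{Jan18} contrasts the two constructions. In the positive direction, the gamma process case of the identity of \citet{JLR24} is implicit in \citet[Section~6.3]{CF17}, and the general case comes from \citet[Proposition~21]{PY97}. We know of no earlier general condition for membership in both classes. Graphex models with communities are developed by \citet{HSM16}, \citet{TMC20} and \citet{CPR23}.

The closest analogues of our question concern subordinators and partitions. They are the characterization of the gamma law by \citet{Luk55} and that of the two parameter Chinese restaurant process by \citet{Ker06}. Neither has a counterpart of community structure.

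The condition we find is familiar elsewhere. We take the name from \citet{BH20}, and for its relation to modularity see \citet{Bol15}. \citet[Theorem~1.9]{SS14} show that a quadratic form that is positive on a cone has a completely monotone negative power exactly when it has one positive eigenvalue, and that result suggested ours. Our construction combines the integral of \citet{Rie49} over the Lorentz cone, which underlies their theorem, with the auxiliary variable used for normalized random measures by \citet{JLP09}. Our proof of necessity is of a different kind. It uses a mean field bound in the spirit of \citet{CDe16}, obtained by the conditioning argument of \citet{Mon08} and \citet{RT12}; see also \citet{JKR19}.

\subsection{Model definitions and the known connection}

A \emph{network} is a finite unlabeled multigraph, with loops allowed and no isolated vertices, and $e(G)$ is the number of edges of $G$. Edges are undirected, and our results apply to directed networks after forgetting directions. Random networks are assumed to be non-empty with positive probability.

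\begin{definition}[Edge exchangeable network]\label{def:edge}
Let $(I_k)_{k\ge1}$ be an exchangeable sequence of unordered pairs of points, not necessarily distinct, of a Borel space, and let $\cI_n$ be the network with edges $I_1,\dots,I_n$. A random network $G$ is \emph{edge exchangeable} if $G\eqd\cI_N$ for some such sequence and some independent $N\in\{0,1,2,\dots\}$.
\end{definition}

All infinite edge exchangeable networks of \citet{CD18} arise from such sequences; see \citet[Remark~4.4]{Jan18}. The \emph{Hollywood model} with parameters $(\alpha,\theta)$ is obtained by pairing off consecutive terms of a Chinese restaurant process $\CRP(\alpha,\theta)$. Equivalently, the ends of the edges are drawn independently from a Poisson-Dirichlet $\PD(\alpha,\theta)$ random distribution; see \citet[Chapter~3]{Pit06}.

\begin{definition}[Graphex network]\label{def:graphex}
A \emph{graphex} $\cW$ consists of a $\sigma$-finite Borel measure space $(\IT,\rho)$ of types, laws $\kappa(x,y)=\kappa(y,x)$ and $\kappa_0(x)$ on $\{0,1,2,\dots\}$, and rates $s_r(x)\ge0$ and $\iota_r\ge0$ for $r\ge1$. Let $(t_i,x_i)$ be the points of a Poisson process on $\IR_+\times\IT$ with intensity $dt\,\rho(dx)$. Given these points, independently:
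\begin{itemize}
\item join $t_i$ and $t_j$ by a $\kappa(x_i,x_j)$ number of edges, and give $t_i$ a $\kappa_0(x_i)$ number of loops;
\item (stars) join $t_i$ by $r$ edges to each point of a rate $s_r(x_i)$ Poisson process on $\IR_+$;
\item (dust) join $t$ and $t'$ by $r$ edges for each point of a rate $\iota_r$ Poisson process on $\{t<t'\}$.
\end{itemize}
Let $G_\cW(t)$ be formed by the edges with both ends in $[0,t]$. A random network $G$ is a \emph{graphex network} if $G\eqd G_\cW(1)$ for some \emph{random} graphex $\cW$. The \emph{mean kernel} $W(x,y)$ is the mean of $\kappa(x,y)$. The graphex is of \emph{Poisson type} if every $\kappa(x,y)$ is Poisson and there are no stars or dust.
\end{definition}

By \citet[Theorem~9.24]{Kal05}, in the form given for multigraphs by \citet{BCDS19,BCDS21}, this covers every jointly exchangeable adjacency measure on $\IR_+^2$. Observing at an independent random time is also covered, since the time can be absorbed into $\cW$.

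\begin{definition}[Doubly exchangeable network]
A random network is \emph{doubly exchangeable} if it is both edge exchangeable and a graphex network. It has \emph{finite moments} if $\IE\,e(G)^q<\infty$ for all $q>0$.
\end{definition}

Write $\gamma_\theta$ for a gamma variable with shape $\theta$ and rate one. In this language, \citet[Proposition~1.10 and Theorem~5.1]{JLR24} show that the Hollywood model with $\theta>0$ and $N\sim\Po(\lambda\gamma_\theta^2)$, $\lambda>0$, is doubly exchangeable. It has finite moments, and its graphex is of Poisson type, with $W(w,w')$ proportional to $ww'$.

\section{Doubly exchangeable networks and Lorentzian kernels}\label{sec:results}

If $\IE\,e(G)<\infty$, then almost surely $W$ is integrable, and for bounded measurable $f,g$ we can set
\[
W(f,g):=\iint f(x)g(y)W(x,y)\,\rho(dx)\rho(dy).
\]

\begin{definition}[Lorentzian kernel]
A non-negative symmetric integrable kernel $W$ is \emph{Lorentzian} if there is no two-dimensional space of bounded functions on which the form $W(\cdot,\cdot)$ is positive definite.
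\end{definition}

For a matrix, or a square integrable kernel, this says that there is at most one positive eigenvalue. If $W(1,1)>0$, then every bounded function is a constant plus a function $f$ with $W(f,1)=0$. It follows that $W$ is Lorentzian if and only if $W(f,f)\le0$ whenever $W(f,1)=0$, or equivalently
\begin{equation}\label{eq:mod}
\frac{W(f,f)}{W(1,1)}\le\Big(\frac{W(f,1)}{W(1,1)}\Big)^2\qquad\text{for all bounded }f.
\end{equation}
To interpret \eqref{eq:mod}, let $f$ be the indicator of a set of types. The left side is the share of the edges that lie inside the set, and the right side is the share expected if edge ends were matched at random. So \eqref{eq:mod} says that no community, even one with fractional membership, contributes positively to modularity.

\subsection{Restrictions on community structure}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $G$ be doubly exchangeable with finite moments, and let $\cW$ be any random graphex with $G\eqd G_\cW(1)$. Then the mean kernel of $\cW$ is almost surely Lorentzian.
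\end{theorem}

The theorem needs no regularity of the kernel, and it allows arbitrary laws of edge multiplicities and an arbitrary prior on the graphex.

The idea of the proof is as follows. If $W$ is not Lorentzian, then with probability $e^{-O(K\log K)}$ the network consists essentially of two groups of order $K$ vertices, each spanning more than a quarter of the edges. Under edge exchangeability the shape of the network is independent of its size, so the same pattern occurs, at the same cost, when there are any larger number $s$ of edges. In a graphex network, however, two dense groups are hardly more likely than one equally dense group of twice the size, and that group spans more than $s$ edges by a fixed factor. So the tail of $e(G)$ cannot fall quickly. The details are in Section~\ref{sec:mainproof}.

For graphexes of Poisson type, the restriction is also visible in each realization of the edge exchangeable sequence. Number the vertices of $(I_k)$ in order of appearance, let $\Phi_{ij}$ be the limiting frequency of the edge $\{i,j\}$ for $i\ne j$, and set $\Phi_{ii}=0$.

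\begin{corollary}\label{cor:edge}
In Theorem~\ref{thm:main}, suppose that $\cW$ is of Poisson type. Then almost surely every finite principal submatrix of $\Phi$ has at most one positive eigenvalue. In particular, any four distinct vertices satisfy
\[
\sqrt{\Phi_{ij}\Phi_{kl}}\le\sqrt{\Phi_{ik}\Phi_{jl}}+\sqrt{\Phi_{il}\Phi_{jk}}.
\]
\end{corollary}

The next consequence is a converse to the identity of \citet{JLR24}. It covers the multigraph form of the overlapping community models of \citet{TMC20}, whose types are vectors of non-negative affiliations.

\begin{corollary}\label{cor:unique}
Let $\rho$ be a non-random $\sigma$-finite measure on a Borel set of non-zero vectors in a separable Hilbert space, any two of which have non-negative inner product, and let $T>0$ be random. Given $T$, let $(x_i)$ be a Poisson process with intensity $T\rho$, and let $G$ have an independent $\Po(x_i\cdot x_j)$ number of edges for each ordered pair $(i,j)$, including $i=j$. If $G$ has finite moments and $G\eqd\cI_N$ as in Definition~\ref{def:edge}, then $(\cI_n)$ is a Hollywood model.
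\end{corollary}

\begin{remark}[The moment condition]
We do not know whether Theorem~\ref{thm:main} holds without the moment condition. No fixed number of moments would suffice if improper priors were admitted and small networks ignored. To see this, take any loopless graphex of Poisson type with finite $\rho$ and bounded non-zero $W$, and put $M=\sum_{i<j}W(x_i,x_j)$, the sum being over the points with $t_i,t_j\le1$. Multiply $W$ by a factor $R$ with prior $R^{-1-a}dR$, where $a>0$. For $n>a$,
\[
\int_0^\infty e^{-RM}\frac{(RM)^n}{n!}R^{-1-a}\,dR=M^a\,\frac{\Gamma(n-a)}{n!}.
\]
On networks with more than $a$ edges, the mixture is therefore a multiple of an edge exchangeable law, in which the points are reweighted by $M^a$ and $N$ has all moments of order less than $a$.
\end{remark}

\subsection{Doubly exchangeable networks via the Lorentz cone}

For $d\ge0$ and $u,v\in\IR^{1+d}$, write
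\[
\lp uv:=u_0v_0-\sum_{k=1}^du_kv_k,\qquad \cC:=\{v: v_0\ge0,\ \lp vv\ge0\}.
\]
The \emph{Lorentz cone} $\cC$ is closed under addition, and $\lp uv\ge0$ for $u,v\in\cC$.

\begin{definition}[Lorentz Hollywood model]\label{def:lhm}
Fix $\theta>0$, a $\sigma$-finite Borel measure space $(\IT,\rho)$, and a measurable map $v:\IT\to\cC$ with $\int(v_0\wedge1)\,d\rho<\infty$. For a Poisson process $(x_i)$ with intensity $\rho$, put $S:=\sum_iv(x_i)$ and $Q:=\lp SS$, and assume
\begin{equation}\label{eq:neg}
\IE\,Q^{-(\theta+d)/2}<\infty.
\end{equation}
Reweight the law of $(x_i)$ in proportion to $Q^{-(\theta+d)/2}$. Given $(x_i)$, draw i.i.d.\ edges, choosing the ordered pair $(i,j)$ with probability $\lp{v(x_i)}{v(x_j)}/Q$. We denote the law of the resulting networks by $(\cI_n)\sim\LHM(\theta;\rho,v)$, and omit $v$ when $\IT\subseteq\cC$ and $v$ is the identity.
\end{definition}

The main case is the stable one. Here $0<\alpha<1$, $F$ is a finite measure on a space $\IX$, and
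\begin{equation}\label{eq:stable}
\IT=(0,\infty)\times\IX,\qquad\rho(dw,dx)=w^{-1-\alpha}dw\,F(dx),\qquad v(w,x)=w\,z(x),
\end{equation}
where $z:\IX\to\cC$ is bounded and $\iint\lp{z(x)}{z(y)}F(dx)F(dy)>0$. Then \eqref{eq:neg} holds for all $\theta$. Indeed, there are $c>0$ and sets $O,O'$ of positive $F$-measure with $\lp{z(x)}{z(y)}\ge c$ on $O\times O'$. So $Q$ is at least $c$ times the product of the total weights in $O$ and in $O'$, and these are positive stable variables, which have all negative moments.

When $d=0$, the reweighted and normalized weights in \eqref{eq:stable} have law $\PD(\alpha,\theta)$ by \citet[Proposition~14]{PY97}, and we recover the Hollywood model. Taking $d=1$ and two points in $\IX$ gives the disassortative departments of the introduction.

\begin{theorem}\label{thm:lhm}
In the setting of Definition~\ref{def:lhm}, let $\lambda>0$ and $\psi(u):=\int(1-e^{-\lp u{v(x)}})\rho(dx)$. The function
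\[
\lp uu^{(\theta-1)/2}e^{-\psi(u)}
\]
is integrable over the interior of $\cC$. Let $U$ have density proportional to it, let $B\sim\mathrm{Beta}(\theta/2,d/2)$ be independent of $U$, with $B=1$ if $d=0$, and put $R:=\lambda B\lp UU$. Let $\cW$ be the graphex of Poisson type with type measure $e^{-\lp U{v(x)}}\rho(dx)$ and
\[
\kappa(x,y)=\Po\big(2R\lp{v(x)}{v(y)}\big),\qquad\kappa_0(x)=\Po\big(R\lp{v(x)}{v(x)}\big).
\]
Then $G_\cW(1)\eqd\cI_N$, where $(\cI_n)\sim\LHM(\theta;\rho,v)$ and $N\sim\Po(\lambda\gamma_\theta^2)$ is independent of $(\cI_n)$.
\end{theorem}

In the stable case with $d=0$, the variable $U^\alpha$ is a multiple of $\gamma_{\theta/\alpha}$, and the rescaled weights $Uv(x_i)$ form a generalized gamma process run for a time proportional to $U^\alpha$. This is the identity of \citet{JLR24}.

The law of $N$ in Theorem~\ref{thm:lhm} does not depend on $d$. We can therefore mix over dimensions, and this gives an exact converse to Theorem~\ref{thm:main} for degree corrected block models and latent space models.

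\begin{definition}[Affinity]
Let $\IX$ be a Polish space, and let $A:\IX\times\IX\to[0,\infty)$ be continuous, symmetric and not identically zero. A random graphex has \emph{affinity} $A$ if its type space is $(0,\infty)\times\IX$, its mean kernel is $ww'A(x,x')$, and for any non-empty open sets $O_1,\dots,O_k$ there is positive probability that its random type measure charges every $(0,\infty)\times O_i$.
\end{definition}

The last requirement ensures that the model makes use of all of $A$.

\begin{theorem}\label{thm:iff}
The following are equivalent:
\begin{itemize}
\item[(i)] some doubly exchangeable network with finite moments has a graphex with affinity $A$;
\item[(ii)] every matrix $(A(y_i,y_j))_{i,j\le k}$, with $y_1,\dots,y_k\in\IX$, has at most one positive eigenvalue;
\item[(iii)] for all $\theta,\lambda>0$, some doubly exchangeable network with $e(G)\sim\Po(\lambda\gamma_\theta^2)$ has a graphex of Poisson type with affinity $A$.
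\end{itemize}
\end{theorem}

For example, on $\IX=\IR^k$ the affinities $|x-y|^p$ with $0<p\le2$ occur, since they are conditionally negative definite. No non-constant affinity that decreases with distance occurs, as a $2\times2$ determinant shows. When $\IX$ is infinite, the model we build for (iii) occupies a finite random set of positions. If $A(x,y)=\lp{z(x)}{z(y)}$ for a bounded map $z$ into a single Lorentz cone, then \eqref{eq:stable} with $F$ of full support gives a model that occupies a dense set.

\subsection{Hierarchically granular networks via coagulation}

Merging vertices of a Lorentz Hollywood model adds their vectors, and the sum stays in $\cC$. As a result, the coagulation of \citet{Pit99}, which \citet{JLR24} apply to Hollywood networks, also acts on the new family. Call a measure $\rho$ on $\cC\setminus\{0\}$ \emph{$\alpha$-stable} if its image under $v\mapsto cv$ is $c^\alpha\rho$ for all $c>0$.

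\begin{proposition}\label{prop:nest}
Let $0<\beta<\alpha<1$, and let $\rho$ be $\alpha$-stable and satisfy the conditions of Definition~\ref{def:lhm}, with exponent $\psi$ as in Theorem~\ref{thm:lhm}. Merging the vertices of $\LHM(\theta;\rho)$ according to an independent $\CRP\big(\frac\beta\alpha,\frac{\theta+d}\alpha\big)$ partition gives $\LHM(\theta;\rho')$, where $\rho'$ is $\beta$-stable with exponent $\psi^{\beta/\alpha}$.
\end{proposition}

Iterating the proposition with one common $N\sim\Po(\lambda\gamma_\theta^2)$ gives a nested sequence of networks on the same edges, each of them doubly exchangeable. By Theorem~\ref{thm:main}, no hierarchical model with finite moments can have assortative communities at a level where it is doubly exchangeable.

\section{Background and proofs}\label{sec:proofs}

\subsection{Two descriptions of a random coagulation}

Let $G$ be doubly exchangeable, write $N=e(G)$, and fix an integer $K\ge2$. Give the vertices of $G$ independent uniform colors in $[2K]=\{1,\dots,2K\}$. For $a\ne b$, let $X_{ab}$ be the number of edges whose ends have colors $a$ and $b$. The joint law of $N$ and $X$ has two descriptions.

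\begin{itemize}
\item[(V)] The vertices of $G_\cW(1)$ sit at independent uniform positions in $[0,1]$, so we may take color $a$ to be the interval $J_a=\big(\frac{a-1}{2K},\frac a{2K}\big]$. Counting the edges between $J_a$ and $J_b$ for all distinct $a,b\in\IN$ extends $X$ to an \emph{infinite} symmetric jointly exchangeable array.
\item[(E)] Color all the vertices of $(I_k)$. The pairs of colors of $I_1,I_2,\dots$ form an exchangeable sequence, so by de Finetti's theorem they are i.i.d.\ given a random probability vector $P=(P_{ab})_{a\le b}$. Then $X_{ab}$ counts the occurrences of $\{a,b\}$ among the first $N$ terms, and $N$ is independent of $P$ and of the sequence.
\end{itemize}

We write $\KL$ for relative entropy. For probability measures $\IP,\widetilde\IP$ and an event $E$, the data processing inequality gives
\begin{equation}\label{eq:ent}
\widetilde\IP(E)\log\frac1{\IP(E)}\le\KL(\widetilde\IP\,\|\,\IP)+\log2 .
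\end{equation}
We also use the Aldous-Hoover theorem; see \citet[Chapter~7]{Kal05}. It says that an infinite symmetric jointly exchangeable array has the law of $\big(g(\xi_0,\xi_a,\xi_b,\zeta_{\{a,b\}})\big)_{a\ne b}$, where the $\xi$'s and $\zeta$'s are i.i.d.\ uniform on $[0,1]$ and $g$ is symmetric in its two middle arguments.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Let $V_1=\{1,\dots,K\}$ and $V_2=\{K+1,\dots,2K\}$, and let $\cP_i$ be the set of two-element subsets of $V_i$. For positive constants $\eta,D,c$, define the event
\[
E_K:=\Big\{N\ge cK^2\ \text{ and }\sum_{\{a,b\}\in\cP_i}(X_{ab}\wedge D)\ge\eta N\ \text{ for }i=1,2\Big\}.
\]
The first lemma uses only the graphex description.

\begin{lemma}\label{lem:plant}
Suppose that $\IE N<\infty$.
\begin{itemize}
\item[(a)] If $W(1,1)>0$ with positive probability, then there are $c,C>0$ such that $\IP(N\ge cK^2)\ge e^{-CK\log K}$ for all large $K$.
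\item[(b)] If $W$ fails to be Lorentzian with positive probability, then there are $\eta>1/4$ and $D,c,C>0$ such that
\begin{equation}\label{eq:plant}
\IP(E_K)\ge e^{-CK\log K}\qquad\text{for all large }K.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
It is enough to treat a non-random $\cW$. Indeed, the constants and the threshold for $K$ can be taken rational, so one choice serves for a set of graphexes of positive probability, and that probability can be absorbed into $C$.

We prove (b) first. Take $f$ with $|f|\le1$, $W(f,1)=0$ and $W(f,f)>0$. Then
\[
W\Big(\frac{1\pm f}2,\frac{1\pm f}2\Big)=\frac{W(1,1)+W(f,f)}4>\frac{W(1,1)}4 .
\]
Let $f_1,f_2$ be the functions $(1\pm f)/2$ multiplied by the indicator $f_0$ of a set $\IT_0$ of finite measure, so that $f_1+f_2=f_0$. By dominated convergence, we can choose $\IT_0$ and $\eta>1/4$ so that
\begin{equation}\label{eq:gap}
W(f_i,f_i)>\eta W(f_0,f_0)>0,\qquad i=1,2.
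\end{equation}

Define $\widetilde\IP$ by adding to the points $(t_i,x_i)$ an independent Poisson process with intensity $2Kf_1(x)\,dt\,\rho(dx)$ for $t\in(0,\frac12]$ and $2Kf_2(x)\,dt\,\rho(dx)$ for $t\in(\frac12,1]$. Edges are then generated by the usual rule. The intensity has been multiplied by a function $h\in[1,1+2K]$ that equals one outside $[0,1]\times\IT_0$, so
\begin{equation}\label{eq:klplant}
\KL(\widetilde\IP\,\|\,\IP)=\iint(h\log h-h+1)\,dt\,d\rho\le\rho(\IT_0)(1+2K)\log(1+2K).
\end{equation}

Let $X^*_{ab}\le X_{ab}$ count the edges between added points in $J_a$ and added points in $J_b$. For $a\in V_i$, the types of the added points in $J_a$ form a Poisson process with intensity $f_i\rho$. So for distinct $a\in V_i$ and $b\in V_j$, the variable $X^*_{ab}$ has mean $W(f_i,f_j)$, and its law depends on $i,j$ but not on $a$, $b$ or $K$. Variables indexed by disjoint pairs are independent. By truncation and Chebyshev's inequality, the $X^*_{ab}$ and the $X^*_{ab}\wedge D$ obey the weak law of large numbers.

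The expected number of all other edges in $[0,1]$ is $O(K)$. To check this, let $\ell(x)$ be the mean number of loops and star edges in $[0,1]$ at a point of type $x$, and note that $\int\ell\,d\rho\le\IE N$. Pairs of added points in the same interval contribute at most $KW(1,1)$. Pairs of an added and an original point contribute $KW(f_0,1)$. Loops and stars at added points contribute $K\int f_0\ell\,d\rho$, and the remaining edges contribute $\IE N$.

Hence, in $\widetilde\IP$-probability,
\[
\frac N{K^2}\to\frac{W(f_0,f_0)}2,\qquad\frac1{K^2}\sum_{\{a,b\}\in\cP_i}(X^*_{ab}\wedge D)\to\frac{m_i(D)}2,
\]
where $m_i(D)\uparrow W(f_i,f_i)$ as $D\to\infty$. By \eqref{eq:gap}, we have $\widetilde\IP(E_K)\to1$ if $D$ is large and $c=W(f_0,f_0)/4$. Now \eqref{eq:ent} and \eqref{eq:klplant} give \eqref{eq:plant}.

For (a), choose $\IT_0$ with $W(f_0,f_0)>0$ and use the same argument with $f_1=f_2=f_0/2$.
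\end{proof}

The second lemma uses only edge exchangeability. It moves the pattern from networks with about $K^2$ edges to all larger sizes.

\begin{lemma}\label{lem:transfer}
Suppose that \eqref{eq:plant} holds, and let $0<\eta_1<\eta$. There is $D_1>0$ such that, for all large $K$ and all real $s\ge K^{5/2}$,
\[
\IP\Big(\sum_{\{a,b\}\in\cP_i}\Big(X_{ab}\wedge\frac{D_1s}{K^2}\Big)\ge\eta_1s\ \text{ for }i=1,2\Big)\ge\frac14e^{-CK\log K}\,\IP(N\ge s).
\]
\end{lemma}

\begin{proof}
We use description (E). Put $\delta=(\eta-\eta_1)/3$, $D_0=D/(c\delta)$ and $D_1=4D_0$. Call a pair $\{a,b\}$ \emph{light} if $P_{ab}\le D_0/K^2$, and let $L_i$ be the total $P$-mass of the light pairs in $\cP_i$.

At most $K^2/D_0$ pairs are not light. On $E_K$ they contribute at most $DK^2/D_0\le\delta N$ to each truncated sum, so the light pairs in $\cP_i$ receive at least $(\eta-\delta)N$ edges. Given $(N,P)$, the number they receive is $\mathrm{Binomial}(N,L_i)$. By Hoeffding's inequality,
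\[
\IP\big(E_K,\ L_1\wedge L_2<\eta-2\delta\big)\le2e^{-2\delta^2cK^2}.
\]
With \eqref{eq:plant}, this gives $\IP(L_1\wedge L_2\ge\eta-2\delta)\ge\frac12e^{-CK\log K}$ for large $K$.

Condition on a value of $P$ with $L_1\wedge L_2\ge\eta-2\delta$, and consider the first $n=\lceil s\rceil$ terms of the sequence. Except with probability $2e^{-2\delta^2n}$, the light pairs in each $\cP_i$ receive at least $\eta_1n$ of them. A given light pair receives a binomial number with mean at most $\mu:=2D_0s/K^2$, and this exceeds $2\mu=D_1s/K^2$ with probability at most $e^{-\mu/3}$. There are at most $K^2$ pairs in $\cP_1\cup\cP_2$, and $\mu\ge2D_0\sqrt K$. So for large $K$, uniformly in $s$, the counts of the first $n$ terms satisfy the two inequalities in the statement with conditional probability at least $1/2$. These counts are at most the $X_{ab}$ on the event $\{N\ge s\}$, which is independent of $P$ and of the sequence.
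\end{proof}

The third lemma compares two dense groups with one dense group of twice the size. It is important that the bound is uniform over all arrays, because the array to which we apply it changes with $K$ and $s$.

\begin{lemma}\label{lem:double}
For every $\eps\in(0,1)$ there is $K_0(\eps)$ with the following property. Let $Y_{ab}=g(\xi_a,\xi_b,\zeta_{\{a,b\}})$, where the $\xi$'s and $\zeta$'s are i.i.d.\ uniform, and $g$ takes values in $[0,1]$ and is symmetric in its first two arguments. Let $\overline Y_n$ be the average of $Y_{ab}$ over the two-element subsets of $[n]$. If $K\ge K_0(\eps)$, $y\in\IR$ and $p:=\IP(\overline Y_K\ge y)\ge e^{-3K^{3/2}}$, then
\[
\IP(\overline Y_{2K}\ge y-\eps)\ge e^{-\eps K^{3/2}}p^2.
\]
\end{lemma}

\begin{proof}
Put $\delta=\eps/20$. In this proof, ``large $K$'' depends only on $\eps$. Let $\bar g(x,x')=\int_0^1g(x,x',\zeta)\,d\zeta$, and let $E$ be the event that the average of $\bar g(\xi_a,\xi_b)$ over the pairs in $[K]$ is at least $y-\delta$. Hoeffding's inequality, applied given the $\xi$'s, shows that $\IP(E)\ge p-e^{-\delta^2K(K-1)}\ge p/2$ for large $K$. Thus
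\begin{equation}\label{eq:h}
h:=\log\frac1{\IP(E)}\le\log\frac2p\le4K^{3/2}.
\end{equation}
Set $m=\lceil K^{3/4}\rceil$. We claim that there is a probability measure $\mu$ on $[0,1]$ with
\begin{equation}\label{eq:mu}
\KL(\mu\,\|\,\Leb)\le\frac{(1+\delta)h}{K-m},\qquad\iint\bar g\,d\mu\,d\mu\ge y-3\delta.
\end{equation}

Let $\nu$ be the law of $(\xi_1,\dots,\xi_K)$ given $E$. It is exchangeable, and its relative entropy with respect to Lebesgue measure is $h$. Under $\nu$, let $\nu_t$ and $\nu_t^{(2)}$ be the conditional laws of $\xi_{t+1}$ and of $(\xi_{t+1},\xi_{t+2})$ given $\xi_1,\dots,\xi_t$. Both marginals of $\nu_t^{(2)}$ equal $\nu_t$. Put $h_t=\IE_\nu\KL(\nu_t\,\|\,\Leb)$. The chain rule gives
\[
\sum_{t=0}^{K-1}h_t=h,\qquad h_t+h_{t+1}=\IE_\nu\KL(\nu_t^{(2)}\,\|\,\Leb)=2h_t+\IE_\nu\KL(\nu_t^{(2)}\,\|\,\nu_t\otimes\nu_t).
\]
So $h_t$ is non-decreasing in $t$, and hence $h_m\le h/(K-m)$. It follows that some $t<m$ satisfies, for large $K$,
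\[
h_t\le\frac h{K-m},\qquad\IE_\nu\KL(\nu_t^{(2)}\,\|\,\nu_t\otimes\nu_t)=h_{t+1}-h_t\le\frac h{m(K-m)}\le8K^{-1/4}.
\]
By Markov's inequality, $\nu_t$ satisfies the first bound in \eqref{eq:mu} with $\nu$-probability at least $\delta/(1+\delta)$, and $\KL(\nu_t^{(2)}\,\|\,\nu_t\otimes\nu_t)\le\delta^2$ with $\nu$-probability at least $1-8K^{-1/4}\delta^{-2}$. For large $K$, both hold with positive probability.

At most $mK$ pairs meet $[t]$. So on $E$, for large $K$, the average of $\bar g(\xi_a,\xi_b)$ over the pairs in $[K]\setminus[t]$ is at least $y-2\delta$. Taking expectations given $\xi_1,\dots,\xi_t$ and using exchangeability, we get $\int\bar g\,d\nu_t^{(2)}\ge y-2\delta$ almost surely. Fix a value of $(\xi_1,\dots,\xi_t)$ for which this and the two entropy bounds hold, and let $\mu=\nu_t$. By Pinsker's inequality, $\nu_t^{(2)}$ and $\mu\otimes\mu$ are within $\delta$ in total variation. This proves \eqref{eq:mu}.

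Now let $\widetilde\IP$ make $\xi_1,\dots,\xi_{2K}$ i.i.d.\ with law $\mu$, leaving the other variables unchanged. Under $\widetilde\IP$, the average $\overline Y_{2K}$ has mean at least $y-3\delta$. Its variance is at most $1/K$, because terms indexed by disjoint pairs are independent. So $\widetilde\IP(\overline Y_{2K}\ge y-\eps)\ge1-1/(K\delta^2)$. Also $\KL(\widetilde\IP\,\|\,\IP)=2K\,\KL(\mu\,\|\,\Leb)$. By \eqref{eq:ent}, \eqref{eq:mu} and \eqref{eq:h}, for large $K$,
\[
\log\frac1{\IP(\overline Y_{2K}\ge y-\eps)}\le2(1+2\delta)h+1\le2\log\frac1p+16\delta K^{3/2}+3\le2\log\frac1p+\eps K^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $W$ fails to be Lorentzian with positive probability. Take $\eta,D,c,C$ from Lemma~\ref{lem:plant}(b), fix $\eta_1\in(1/4,\eta)$, and take $D_1$ from Lemma~\ref{lem:transfer}. Since $4\eta_1>1$, we can fix $\eps\in(0,1)$ with
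\begin{equation}\label{eq:eps}
4\eta_1-2\eps D_1>e^{2\eps}.
\end{equation}
Let $K$ be large, and put $q=K^{3/2}$ and $y=2\eta_1/D_1$. For $s\ge K^{5/2}$, use description (V) to define the infinite exchangeable array
\[
Y_{ab}:=\frac{K^2X_{ab}}{D_1s}\wedge1 .
\]
Represent it by the Aldous-Hoover theorem, and put $p(\xi_0)=\IP(\overline Y_K\ge y\mid\xi_0)$.

On the event in Lemma~\ref{lem:transfer}, the averages of $Y$ over $\cP_1$ and over $\cP_2$ are both at least $y$, because $|\cP_i|\le K^2/2$. Given $\xi_0$, these two averages are i.i.d. Therefore
\[
\IE\,p(\xi_0)^2\ge\frac14e^{-CK\log K}\,\IP(N\ge s).
\]
On the other hand, either $p(\xi_0)<e^{-3q}$, or Lemma~\ref{lem:double} applies given $\xi_0$. Therefore
\[
\IE\,p(\xi_0)^2\le e^{-3q}\,\IP(\overline Y_K\ge y)+e^{\eps q}\,\IP(\overline Y_{2K}\ge y-\eps).
\]
If $\overline Y_K\ge y$, then
\[
N\ge\binom K2\frac{yD_1s}{K^2}=\Big(1-\frac1K\Big)\eta_1s\ge\frac s4 .
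\]
If $\overline Y_{2K}\ge y-\eps$, then by \eqref{eq:eps},
\[
N\ge\binom{2K}2\frac{(y-\eps)D_1s}{K^2}=\Big(1-\frac1{2K}\Big)(4\eta_1-2\eps D_1)s\ge e^{2\eps}s .
\]
We have shown that, for all large $K$ and all $s\ge K^{5/2}$,
\[
\frac14e^{-CK\log K}\,\IP(N\ge s)\le e^{-3q}\,\IP(N\ge s/4)+e^{\eps q}\,\IP(N\ge e^{2\eps}s).
\]
Multiplying by $qs^{q-1}$ and integrating over $s\ge K^{5/2}$ gives
\begin{equation}\label{eq:moments}
\frac14e^{-CK\log K}\big(\IE N^q-K^{5q/2}\big)\le\big((4e^{-3})^q+e^{-\eps q}\big)\IE N^q .
\end{equation}
Applying \eqref{eq:plant} with $\lceil K^{4/3}\rceil$ in place of $K$, and using $K^{4/3}\log K=o(q)$, we get for large $K$
\[
\IE N^q\ge(cK^{8/3})^qe^{-o(q)}\ge2K^{5q/2}.
\]
Since $\IE N^q$ is finite, we may divide \eqref{eq:moments} by it, and we obtain
\[
\frac18e^{-CK\log K}\le(4e^{-3})^{K^{3/2}}+e^{-\eps K^{3/2}}.
\]
This is false for large $K$.
\end{proof}

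\subsection{Proofs of Corollaries~\ref{cor:edge} and~\ref{cor:unique}}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
If $W(1,1)=0$ almost surely, then all edges are loops and $\Phi=0$. Otherwise Lemma~\ref{lem:plant}(a) gives $\IP(N\ge n)\ge e^{-o(n)}$. Let $\cL$ be the set of symmetric matrices with at most one positive eigenvalue. It is closed under limits, under $M\mapsto H^{\mathsf T}MH$ for any matrix $H$, and under decreasing diagonal entries.

We first show that almost surely all finite principal submatrices of $(W(x_i,x_j)\mathbf 1_{i\ne j})$ lie in $\cL$. On a set of types of finite measure, average $W$ over the cells of a generating sequence of finite partitions. By Theorem~\ref{thm:main}, each matrix of averages lies in $\cL$. It stays in $\cL$ when rows and columns are repeated or deleted and the diagonal is set to zero. The averages converge to $W$ almost everywhere by martingale convergence, and the claim follows.

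Fix $K$, set $X_{aa}=0$, and use description (V). Given $\cW$ and the points $(t_i,x_i)$, the $X_{ab}$ with $a,b\le2K$ are Poisson. Their matrix of means $\Lambda$ is obtained by summing the above matrix over blocks and setting the diagonal to zero, so $\Lambda\in\cL$. For $Z\sim\Po(\mu)$ and $\delta\in(0,1)$, the inequality $|Z-\mu|>\delta(Z\vee n)$ implies $|Z-\mu|>\delta(\mu\vee n)/2$. By Bernstein's inequality, this has probability at most $2e^{-\delta^2n/10}$, whatever $\mu$ is. As $X_{ab}\le N$,
\[
\IP\Big(N\ge n,\ \max_{a,b\le2K}|X_{ab}-\Lambda_{ab}|>\delta N\Big)\le4K^2e^{-\delta^2n/10}=o\big(\IP(N\ge n)\big).
\]
By description (E), the law of $X/N$ given $N\ge n$ converges, as $n\to\infty$, to that of the symmetric matrix $P^\circ$ with off-diagonal entries $P_{ab}$ and zero diagonal. Hence $P^\circ\in\cL$ almost surely.

Finally, condition on $(I_k)$ and on the event, of positive probability, that vertices $1,\dots,r$ receive colors $1,\dots,r$, where $r\le2K$. An edge with an end outside $[r]$ has colors $\{a,b\}$ with probability at most $1/K$. So for $a<b\le r$, the difference $P_{ab}-\Phi_{ab}$ is non-negative with conditional mean at most $1/K$. Letting $K\to\infty$ shows that $(\Phi_{ij})_{i,j\le r}\in\cL$.

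For four vertices, call the three square roots in the statement $u_1,u_2,u_3$. The determinant of their matrix is
\[
-(u_1+u_2+u_3)(-u_1+u_2+u_3)(u_1-u_2+u_3)(u_1+u_2-u_3).
\]
A $4\times4$ matrix in $\cL$ with zero trace has non-positive determinant, so $u_1\le u_2+u_3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
The mean kernel is $2x\cdot y$. If the support of $\rho$ contained two linearly independent vectors, then indicators of small sets near them would span a space on which $W(\cdot,\cdot)$ is positive definite. By Theorem~\ref{thm:main}, $\rho$ is therefore carried by a ray, and $x_i\cdot x_j=w_iw_j$ with $w_i=|x_i|$. Put $S=\sum_iw_i$. Given the weights, $G$ has $\Po(S^2)$ edges, whose ends are drawn independently from $(w_i/S)$.

For a network $H$ with $k\ge1$ edges, let $\varphi_H$ be the conditional probability that $k$ such edges form $H$. Choosing $k$ of the edges of $G$ at random on the event $\{e(G)=n\}$ shows that
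\[
\IE\big[e^{-S^2}S^{2n}\big(\varphi_H-\IP(\cI_k=H)\big)\big]=0,\qquad n\ge k.
\]
A finite signed measure with exponential tails is determined by its moments. Applied to the variable $S^2$, this gives $\IE[\varphi_H\mid S]=\IP(\cI_k=H)$ on $\{S>0\}$. The ranked values of $(w_i/S)$ are the limiting normalized degrees. So, given $S>0$, they are independent of $S$, and $(\cI_n)$ is obtained by sampling from them.

It remains to identify the exchangeable partitions $\Pi_n$ of $[n]$ sampled from $(w_i/S)$, and for this we follow \citet{Ker06}. Draw $\Po(S)$ single vertices. By independence, given that $n\ge1$ are drawn, they generate a copy of $\Pi_n$. Given $T$, the numbers of vertices drawn exactly $j$ times are independent $\Po(T\lambda_j/j!)$ variables, where $\lambda_j=\int|x|^je^{-|x|}\rho(dx)>0$. So a partition with block sizes $n_1,\dots,n_k$ has probability $\pi_k\prod_i\lambda_{n_i}/c_n$, for some positive numbers $\pi_k$ and $c_n$. Consistency in $n$ reads
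\[
\sum_{i=1}^k\frac{\lambda_{n_i+1}}{\lambda_{n_i}}+\frac{\lambda_1\pi_{k+1}}{\pi_k}=\frac{c_{n+1}}{c_n}.
\]
The case $k=2$ forces $\lambda_{j+1}/\lambda_j=bj-a$ for constants $a,b$, and then $\lambda_1\pi_{k+1}/\pi_k=ak+c$ for a constant $c$. Positivity gives $0\le a<b$ and $c>-a$. These are the seating weights of $\CRP(a/b,c/b)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lhm} and~\ref{thm:iff} and Proposition~\ref{prop:nest}}

\begin{proof}[Proof of Theorem~\ref{thm:lhm}]
Let $\IP_\rho$ be the law of the Poisson process $\omega=(x_i)$ with intensity $\rho$. For $u\in\cC$, the Poisson process with intensity $e^{-\lp u{v(x)}}\rho(dx)$ has law $e^{\psi(u)-\lp uS}\,\IP_\rho(d\omega)$, as one checks with Laplace functionals. So, before normalization, the joint law of $U$ and the types of the points in $[0,1]$ is
\begin{equation}\label{eq:joint}
\lp uu^{(\theta-1)/2}e^{-\lp uS}\,du\,\IP_\rho(d\omega).
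\end{equation}
By \eqref{eq:neg}, $Q>0$ almost surely. There is thus a Lorentz boost $L=L(\omega)$ with $S=\sqrt Q\,L(1,0,\dots,0)$. It preserves $\lp\cdot\cdot$, the cone $\cC$ and Lebesgue measure. Substitute
\[
u=Q^{-1/2}L(r,ry),\qquad r>0,\quad y\in\IR^d,\quad|y|<1.
\]
Then $\lp uS=r$ and $Q\lp uu=r^2(1-|y|^2)$, and \eqref{eq:joint} becomes
\[
r^{\theta+d-1}e^{-r}\,dr\cdot(1-|y|^2)^{(\theta-1)/2}\,dy\cdot Q^{-(\theta+d)/2}\,\IP_\rho(d\omega).
\]
This is a finite product measure, which proves the integrability claim. It also shows that $\omega$ has the reweighted law of Definition~\ref{def:lhm}, and that $Q\lp UU$ is independent of $\omega$. Moreover $Q\lp UU\eqd\gamma_{\theta+d}^2B'$, with an independent $B'\sim\mathrm{Beta}((\theta+1)/2,d/2)$, and $B'=1$ if $d=0$.

The duplication formula for the gamma function gives $\gamma_a^2\eqd4\gamma_{a/2}\gamma_{(a+1)/2}$, where here and below all factors are independent. By the beta-gamma algebra,
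\[
RQ\eqd4\lambda\,\big(B\gamma_{(\theta+d)/2}\big)\big(B'\gamma_{(\theta+d+1)/2}\big)\eqd4\lambda\,\gamma_{\theta/2}\gamma_{(\theta+1)/2}\eqd\lambda\gamma_\theta^2 .
\]
Given $(U,B,\omega)$, the network $G_\cW(1)$ consists of a $\Po(RQ)$ number of i.i.d.\ edges, drawn with the probabilities in Definition~\ref{def:lhm}. Those probabilities depend only on $\omega$, which is independent of $RQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (iii) implies (i). Assume (i), and suppose that $(A(y_i,y_j))_{i,j\le k}$ has two positive eigenvalues. By continuity, there are open sets $O_i\ni y_i$ such that the same is true of every symmetric matrix whose $(i,j)$ entry is an average of $A$ over $O_i\times O_j$. With positive probability there are bounded functions $f_i\ge0$, supported on $(0,\infty)\times O_i$, with $\int wf_i\,d\rho=1$. Then $(W(f_i,f_j))$ is such a matrix, contrary to Theorem~\ref{thm:main}. So (i) implies (ii).

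Assume (ii). Let $y_1,y_2,\dots$ list a finite or countable dense subset of $\IX$, and let $k$ be large enough that $(A(y_i,y_j))_{i,j\le k}$ is non-zero. By the Perron-Frobenius theorem, this matrix has a positive eigenvalue with a non-negative eigenvector. By (ii), its other eigenvalues are non-positive. The spectral decomposition therefore gives $A(y_i,y_j)=\lp{z_i}{z_j}$, with vectors $z_i\in\IR^{1+(k-1)}$ whose zeroth coordinates are non-negative. Since $A(y_i,y_i)\ge0$, each $z_i$ lies in $\cC$.

Apply Theorem~\ref{thm:lhm} to \eqref{eq:stable}, with $F=\sum_{i\le k}\delta_{y_i}$ and $z(y_i)=z_i$. After the weights are multiplied by $\sqrt{2R}$, the graphex has mean kernel $ww'A(x,x')$, and it charges $(0,\infty)\times\{y_i\}$ for each $i\le k$. If $\IX$ is finite, take $k=|\IX|$. Otherwise, choose $k$ at random from an unbounded distribution. The mixture is a graphex network with affinity $A$. It is edge exchangeable because the law of $N$ does not depend on $k$, so that $N$ remains independent of the edge sequence. This proves (iii).
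\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nest}]
We adapt the subordination argument of \citet{BLG00}; see also \citet[Chapter~5]{Pit06}. Take a Poisson process on $\IR_+\times\cC$ with intensity $dt\,\rho(dv)$, and an independent subordinator $\tau$ with Laplace exponent $s^{\beta/\alpha}$. Almost surely, each point with first coordinate in $[0,\tau_1]$ lies in one of the intervals jumped over by $\tau$ up to time $1$. Sum the vectors in each interval. By the marking theorem, these sums form a Poisson process whose intensity $\rho'$ has exponent $\psi^{\beta/\alpha}$, and $\rho'$ is $\beta$-stable by scaling. Let $Q'$ be the analogue of $Q$ for this process.

Since $\rho$ is $\alpha$-stable, the points over $[0,\tau_1]$ can be written $(\tau_1t_i,\tau_1^{1/\alpha}v_i)$, where $(t_i,v_i)$ is a Poisson process on $[0,1]\times\cC$ with intensity $dt\,\rho(dv)$, independent of $\tau$. With $Q$ computed from $(v_i)$, we have
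\[
(Q')^{-(\theta+d)/2}=\tau_1^{-(\theta+d)/\alpha}\,Q^{-(\theta+d)/2}.
\]
This has finite mean, and reweighting by it keeps $\tau$ and $(t_i,v_i)$ independent. After reweighting, the vectors $(v_i)$ direct $\LHM(\theta;\rho)$, and the sums direct $\LHM(\theta;\rho')$. The $t_i$ are still i.i.d.\ uniform, and the normalized jumps of $\tau$ have law $\PD\big(\frac\beta\alpha,\frac{\theta+d}\alpha\big)$ by \citet[Proposition~14]{PY97}. So the grouping of the $v_i$ into intervals is an independent $\CRP\big(\frac\beta\alpha,\frac{\theta+d}\alpha\big)$ partition. By bilinearity, the edge probabilities between groups are those given by the summed vectors, the common factor $\tau_1^{1/\alpha}$ canceling.
\end{proof}

\end{document}
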